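# Adaptive Mixing for Bandits and Experts with Little Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard algorithms for online learning over $n$ actions store one weight per action. With polylogarithmic memory and horizon $T$, the best regret bounds we know of are $\tilde O(nT^{2/3})$ for adversarial bandits and $\tilde O(\sqrt{nT})$ for expert advice, even when the loss is curved. We determine both rates, up to logarithmic factors, against oblivious adversaries. For bandits we obtain regret $O(\sqrt{nT}\log^5T)$ with $O(\log^4T\log(nT))$ bits. For exp-concave losses we obtain regret $\tilde O(1+n/S)$ with $S$ bits, which is optimal for the square and logarithmic losses. Both algorithms stack copies of a construction from personalized federated learning, in which local models are mixed, with adaptive weights, into a global model that receives no feedback from them.

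## 1 Introduction

The classical guarantees of online learning use memory linear in the number of actions. Exp3 keeps $n$ weights and has bandit regret $\tilde O(\sqrt{nT})$ (Auer et al., 2002). Exponential weighting keeps $n$ weights and has regret $O(\log n)$ for exp-concave losses (Vovk, 1990). A small device choosing among many models cannot store these weights.

The cost of forgetting is understood for linear losses with full information. There the optimal regret with $S$ bits is $\tilde\Theta(\sqrt{nT/S})$ (Srinivas et al., 2022; Peng and Rubinstein, 2023). Two basic questions lie beyond that result. Can a bandit learner with polylogarithmic memory match Exp3? Does curvature still remove the polynomial dependence on $T$ when memory is scarce?

We answer both positively, using the personalization scheme APFL of Deng, Kamani and Mahdavi (2020). An APFL client predicts with $\alpha v+(1-\alpha)w$, where $w$ is a global model and $v$ is a local one. The weight $\alpha$ moves according to the correlation between $v-w$ and the gradient at the mixture. The global model is trained without reference to $v$ or $\alpha$.

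Both features are useful under a memory limit. The adaptive weight lets us try a random expert at almost no cost relative to $w$. The absence of feedback lets us regard $w$ as part of an oblivious input. We prove that one such layer removes a $1/\mathrm{polylog}$ fraction of the regret of any global model, down to an additive floor. We then use its output as the global model of the next layer.

| Setting | Best earlier bound known to us | This paper |
|---|---|---|
| Bandits, polylogarithmic memory | $\tilde O(nT^{2/3})$ | $\tilde O(\sqrt{nT})$ |
| Exp-concave losses, $S$ bits | $\tilde O(\sqrt{nT/S})$, for bounded losses | $\tilde O(n/S)$ |
| Linear losses, best total loss at most $V$, $S$ bits | $\tilde O(\sqrt{nT/S})$, with improvements for small $V$ | $\tilde O(\sqrt{nV/S}+n/S)$ |

Here $\mathrm{polylog}(nT)\le S\le n$. All three new bounds are optimal up to logarithmic factors.

**Organization.** Section 2 surveys earlier work. Section 3 gives the model and the lower bounds. Section 4 describes the algorithms, and Section 5 states their guarantees. Sections 6 and 7 cover extensions and remaining questions. Proofs are in the appendices.

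## 2 Related Work

**Experts with bounded memory:** Srinivas et al. (2022) proved the lower bound for linear losses and treated random-order inputs. They, and Woodruff et al. (2023), also gave algorithms for the case where some expert makes few mistakes. Peng and Zhang (2023) obtained sublinear regret with sublinear memory on all oblivious inputs, and Peng and Rubinstein (2023) reached the optimal trade-off. We borrow two ideas from Peng and Zhang: asking what would have happened had the best expert been sampled, and using one learner as the baseline for another. Their pool discards an expert that an older one matches. Ours discards an expert once a younger one achieves half its gain. This is too crude for low regret in one layer, but it suffices for a contraction.

**Bandits with bounded memory:** Stochastic bandits can be learned with a constant number of words (Liau et al., 2018). Xu and Zhao (2021) treat adversarial losses with memory sublinear in $n$. The closest work is by Braverman et al. (2026). With polylogarithmic memory, they obtain $\tilde O(\sqrt{nT})$ regret with two queries per round, or when the best arm's losses come in random order. For the general bandit problem they obtain $\tilde O(nT^{2/3})$. As in their work, a discarded arm may be played again.

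**Curved losses with limited advice:** Saad and Blanchard (2023) obtain regret independent of $T$ while observing few experts per round. Their learner stores a weight for every expert.

**Mixing and boosting:** Model interpolation for personalization was also proposed by Mansour et al. (2020). With our step size, the APFL weight update becomes a form of Prod (Cesa-Bianchi et al., 2007) or Soft-Bayes (Orseau et al., 2017). We add the weight floor of Fixed Share (Herbster and Warmuth, 1998), and Lemma 2 is the usual tracking bound for that method. Stacking weak learners is the principle of online boosting (Beygelzimer et al., 2015). Our use of dyadic intervals follows Daniely et al. (2015), and the thinning of our pool resembles smooth histograms (Braverman and Ostrovsky, 2007).

## 3 Online Learning with Bounded Memory

Let $n\ge2$. By appending rounds of zero loss, we assume $T=2^h$ with $h\ge1$. The adversary fixes the whole input in advance. A learner *uses $S$ bits* if it carries at most $S$ bits from each round to the next. It knows $T$, draws fresh random numbers, and computes exactly within a round.

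### 3.1 Protocols and the mixed model

With *full information*, expert $i$ offers advice $x_{i,t}$ in a convex set $\mathcal X$. The learner predicts $\hat x_t\in\mathcal X$ and then sees the loss function $\ell_t$. The advice is readable throughout round $t$. The regret is
$$\sum_t\ell_t(\hat x_t)-\min_i\sum_t\ell_t(x_{i,t}).$$
For *linear losses*, $\mathcal X$ is the simplex, $x_{i,t}$ is its $i$th vertex, and $\ell_t(x)=\sum_i x(i)\ell_{i,t}$ with $\ell_{i,t}\in[0,1]$. With *bandit feedback*, losses are linear, and the learner plays one arm and sees only that arm's loss.

Our learners maintain models $w_t^{(0)},\dots,w_t^{(L)}$, starting from $w_t^{(0)}=x_{1,t}$. Layer $k$ treats $w^{(k-1)}$ as its global model and outputs
$$w_t^{(k)}=\alpha_t(0)\,w_t^{(k-1)}+\sum_c\alpha_t(c)\,v_{c,t}.\tag{1}$$
The sum runs over a few local models $v_{c,t}$. Each layer has its own local models and weights.

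### 3.2 Lower bounds

Bandit regret is $\Omega(\sqrt{nT})$ for $T\ge n$, even with unlimited memory (Auer et al., 2002). The next theorem gives the full-information benchmarks. It adapts the hidden-coordinate arguments of Shamir (2014) and Srinivas et al. (2022).

**Theorem 1.** *Let $n\ge16$, $S\ge1$, and $M=n/(400S)\le T$. For every learner using $S$ bits:*

*(a) For the square loss, and for the logarithmic loss, some input forces expected regret at least $M/4$.*

*(b) For linear losses and every integer $0\le V\le T$, some input whose best expert has total loss at most $V$ forces expected regret at least $(M+\sqrt{MV})/8$.*

*Proof.* See Appendix A. ∎

## 4 Learning Method

### 4.1 One layer

A layer has an integer parameter $s\in[n]$ and a range parameter $b\ge1$. Define
$$K=\lceil\log_2(bT)\rceil+1,\qquad A=(s+1)K+1,\qquad \varepsilon=\frac1{2TA},$$
$$\theta=4\ln\frac1\varepsilon,\qquad \Delta=4K\theta+b,\qquad \gamma=\frac{\theta}{24K\Delta}.$$
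Then $K\ge h+1\ge2$ and $\theta\ge4\ln(10T)$.

A *dyadic interval* is a set $\{(m-1)2^j+1,\dots,m2^j\}\subseteq[T]$. Every interval in $[T]$ is a disjoint union of at most $2K$ dyadic intervals.

Each dyadic interval carries $s$ *candidates*. Candidate $c$ has a trial interval $I_c=[a_c,e_c]$ and an independent uniform index $i_c\in[n]$, drawn in round $a_c$. Order the candidates by $e_c$, breaking ties in a fixed way. Those later in this order are *younger*.

The *options* in round $t$ are the active candidates and the global model, which is option $0$. After predicting, the layer receives a differentiable function $F_t$ on the simplex of options. Write $\mathbf 1_c$ for a vertex of that simplex. We require that $e^{-F_t}$ be concave and that $|F_t(\mathbf 1_0)-F_t(\mathbf 1_c)|\le b$.

Candidates are judged by their improvement over the global model. Their increments, *scores* and *records* are
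$$u_{c,t}=\frac{\lfloor T(F_t(\mathbf 1_0)-F_t(\mathbf 1_c))\rfloor}{T},\qquad G_c(t)=\sum_{\tau=a_c}^t u_{c,\tau},\qquad \rho_c(t)=\max_{e_c\le\tau\le t}G_c(\tau).$$

> **Algorithm 1: one layer.** Start with an empty pool. In round $t$:
>
> 1. Activate every candidate with $a_c=t$, with weight $\alpha_t(c)=\varepsilon$. Set $\alpha_t(0)=1-\sum_{c\text{ active}}\alpha_t(c)$.
> 2. Output the mixture (1), receive $F_t$, and update the scores.
> 3. Discard every candidate with $G_c(t)<-2\Delta$.
> 4. Each remaining candidate with $e_c=t$ joins the pool if $G_c(t)\ge\theta$, and is discarded otherwise.
> 5. Scan the pool from youngest to oldest. Discard $c$ if a younger candidate retained in this scan has record at least $\rho_c(t)/2$.
> 6. Update the weights of all remaining candidates by (3).

A candidate is active from round $a_c$ through the round in which it is discarded.

### 4.2 Adaptive $\alpha$ update

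For every option of round $t$, put
$$\tilde\alpha_t(c)=\alpha_t(c)\big(1-\langle\nabla F_t(\alpha_t),\mathbf 1_c-\alpha_t\rangle\big).\tag{2}$$
For every candidate that remains active, store
$$\alpha_{t+1}(c)=\varepsilon\Big(1+\Big\lfloor\big(1-\tfrac1{2T}\big)\tilde\alpha_t(c)/\varepsilon\Big\rfloor\Big).\tag{3}$$
The rounding keeps weights short and bounded away from zero.

Suppose there is one local model $v$, and $F_t$ is $\eta$ times the loss of $\bar v=\alpha v+(1-\alpha)w$. Then (2) reads
$$\tilde\alpha=\alpha-\eta\,\alpha(1-\alpha)\,\langle v-w,\nabla\ell_t(\bar v)\rangle.$$
This is the APFL update with step size $\eta\alpha(1-\alpha)$.

### 4.3 Full information

Use $L=\lceil\gamma^{-1}\ln(bT)\rceil$ layers. In layer $k$, take $v_{c,t}=x_{i_c,t}$ and
$$F_t(\alpha)=\eta\,\ell_t\Big(\alpha(0)w_t^{(k-1)}+\sum_c\alpha(c)v_{c,t}\Big),$$
where $\eta$ is the exp-concavity constant of the losses. Predict $\hat x_t=w_t^{(L)}$.

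### 4.4 Bandit feedback

Take $s=b=1$, so that $K=h+1$. Set
$$\kappa_k=\frac{2n}{T}\Big(1-\frac\gamma2\Big)^{-k},\qquad \kappa_*=\sqrt{\frac{\gamma n}{40K^2T}}.$$
If $\kappa_0>\kappa_*$, always play arm 1. Otherwise let $L$ be the largest index with $\kappa_L\le\kappa_*$.

In layer $k$, a candidate with $|I_c|<2/\kappa_k$ is *blank*, and its local model is $w_t^{(k-1)}$. For any other candidate, the local model is arm $i_c$. The layer has $2K$ *slots*, each with a fixed rate.

- There is one trial slot for each length $2^j$. It holds the active candidate currently on a trial of that length, if there is one. Its rate is $\kappa_k^2\min\{2^j,T/n\}$ if $2^j\ge2/\kappa_k$, and zero otherwise.
- There are $K$ pool slots, each of rate $\bar q_k=\kappa_k^2T/n$. The $r$th holds the $r$th youngest pool member at the start of the round, if there is one.

> **Algorithm 2: bandit play in round $t$.** Draw one outcome, independently of the past. Each slot of rate $q$, in each layer $k$, contributes two outcomes of probability $q$ each:
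>
> - $(+)$ Play an arm drawn from $w_t^{(k-1)}$.
> - $(-)$ Play the arm of the slot's occupant. If the slot is empty, draw from $w_t^{(k-1)}$ instead.
>
> With the remaining probability, play an arm drawn from $w_t^{(L)}$.
>
> If a slot with occupant $c$ was selected and the observed loss is $y$, set $z_{c,t}=\pm\kappa_ky/q$, with the sign of the outcome. Set all other $z_{c,t}$ to zero. Give each layer the function $F_t(\alpha)=-\ln\big(1+\sum_c\alpha(c)z_{c,t}\big)$, with the sum over its own candidates.

Appendix D verifies that the probabilities are valid and that $|z_{c,t}|\le1/2$.

## 5 Regret Analysis

**Technical challenges.** A small pool may lose the best expert many times, and finding it again takes about $n$ samples. We cannot afford that cost after every eviction. We show instead that wherever the best expert *would* have been evicted, a younger candidate has earned a comparable gain. That gain is present whether or not the best expert was sampled, provided older candidates cannot influence younger ones.

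**Definition 1 (One-way input).** Fix all randomness except the indices drawn by one layer. Its input is *one-way* if $u_{c,t}$ depends only on $c$, $t$, $i_c$, and the number of younger candidates in the pool at the start of round $t$. The *$(c,i)$-run* is the run with $i_c$ replaced by $i$ and all other randomness unchanged.

The *gain* of a layer on an interval $J$ is
$$\Gamma(J)=\sum_{t\in J}\big(F_t(\mathbf 1_0)-F_t(\alpha_t)\big).$$

**Theorem 2 (Gain of one layer).** *Suppose the input is one-way. Fix a dyadic interval $J$, a nonempty set $\mathcal G\subseteq[n]$, and numbers $\bar u_{i,t}\le b$. Let $\mathcal E$ be the event that, for all $c$ and all $i\in\mathcal G$, the $(c,i)$-run satisfies*
$$G_c(t)\ge\sum_{\tau=a_c}^t\bar u_{i,\tau}-\theta\quad\text{in every round }t\text{ in which }c\text{ is active}.\tag{4}$$
*There is a random variable $H\ge0$ with $\mathbb Ee^H\le2$ such that, on $\mathcal E$,*
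$$\Gamma(J)\ge\gamma\Big(\min_{i\in\mathcal G}\sum_{t\in J}\bar u_{i,t}-14K\Delta-\frac{2\Delta n}{s|\mathcal G|}H\Big).$$

*Proof.* See Appendix B. ∎

### 5.1 Exp-concave losses

**Assumption 1 (Exp-concavity).** Each $e^{-\eta\ell_t}$ is concave. Each $\ell_t$ is finite at some expert's advice and is differentiable wherever it is finite.

**Assumption 2 (Bounded range).** On the convex hull of the advice of round $t$, the values of $\eta\ell_t$ differ by at most $b$.

**Theorem 3 (Full information).** *Under Assumptions 1 and 2, the learner of Section 4.3 uses $O(sKL\log(nbT))$ bits and reads $O(sKL)$ experts per round. For every dyadic $J$, including $J=[T]$, and every nonempty $\mathcal G\subseteq[n]$, with probability at least $1-\delta$,*
$$\sum_{t\in J}\ell_t(\hat x_t)-\max_{i\in\mathcal G}\sum_{t\in J}\ell_t(x_{i,t})\le\frac1\eta\Big(15K\Delta+\frac{2\Delta n}{s|\mathcal G|}\Big(1+\gamma\ln\frac1\delta\Big)\Big).$$
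*The same bound without the term $\gamma\ln(1/\delta)$ holds in expectation.*

*Proof.* See Appendix C, which also proves the two corollaries below. ∎

Write $\Lambda=\log(nT)$. Assumption 2 can be dropped if the learner reads all the advice in each round.

**Corollary 1.** *Under Assumption 1 alone, for every $s\in[n]$, some learner using $O(s\Lambda^5)$ bits has expected regret $O\big(\eta^{-1}(n\Lambda^2/s+\Lambda^3)\big)$.*

**Corollary 2.** *Consider linear losses, and suppose the best expert's total loss is at most a known $V$. For every $s\in[n]$, some learner using $O(s\Lambda^5)$ bits has expected regret at most $2\sqrt{RV}+2R$, where $R=O(n\Lambda^2/s+\Lambda^3)$.*

**Remark 1.** Both corollaries match Theorem 1 up to logarithmic factors. Taking $V=T$ recovers the oblivious-adversary bound of Peng and Rubinstein (2023).

### 5.2 Bandit losses

**Theorem 4 (Bandits).** *Algorithm 2 uses $O(\log^4T\log(nT))$ bits. On every fixed sequence of losses in $[0,1]^n$, its expected regret is $O(\sqrt{nT}\log^5T)$.*

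*Proof.* See Appendix D. ∎

**Remark 2.** Exploring at a single rate leads to the familiar exponent $2/3$. Our rates vary in two ways. Low layers have large regret but need only coarse estimates, so they are played rarely. Short trials need only detect large gaps, so they too are sampled rarely. Step 3 of Algorithm 1 caps what a poor candidate can cost.

## 6 Discussion and Extensions

**Why the global model receives no feedback.** Theorem 2 compares runs that differ in one draw. If that draw could change the global model, it would change the score of every other candidate, and the comparison would fail. For the same reason, each bandit layer learns only from its own exploration rounds, whose probabilities are fixed in advance.

**Changing comparators.** Any interval splits into at most $2K$ dyadic intervals. Theorem 3 therefore gives expected regret $\tilde O(n/s)$ on every interval, for fixed $\eta$ and $b$. Summing over intervals gives $\tilde O(mn/s)$ against any sequence of experts with $m$ constant pieces.

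**Adaptive adversaries.** Obliviousness is necessary at polylogarithmic memory. Against adaptive adversaries, sublinear regret for linear losses requires roughly $\sqrt n$ bits, even with full information (Peng and Rubinstein, 2023).

## 7 Conclusion and Future Work

Adaptive mixing into an independently trained global model contracts regret while storing few experts. Repeating it gives nearly optimal regret for adversarial bandits and for exp-concave expert advice under a memory limit. The logarithmic factors are large, and we make no claim of practical efficiency. Reducing them, and proving a high-probability form of Theorem 4, are natural next problems.

## Appendix A. Proof of the Lower Bounds

We use a random input, so we may fix the learner's random numbers. Under $P_0$, let $y_t$ and $\sigma_{1,t},\dots,\sigma_{n,t}$ be independent uniform signs. Under $P_i$, give each $\sigma_{i,t}$ mean $\nu\in(0,1]$ instead. The input of round $t$ will be a function of that round's signs. Let $W_t$ be the memory after round $t$.

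Each value of $W_{1:t}$ specifies a product event across rounds. The likelihood ratio of $W_{1:t}$ under $P_i$ and $P_0$ is therefore
$$Z_{i,t}=\prod_{\tau\le t}(1+\nu m_{i,\tau}),\qquad m_{i,\tau}=\mathbb E_0[\sigma_{i,\tau}\mid W_{1:\tau}].$$
Here $\mathbb E_0[m_{i,\tau}\mid W_{1:\tau-1}]=0$. By Pinsker's inequality and independence of the signs,
$$\tfrac12\sum_i\mathbb E_0m_{i,\tau}^2\le\sum_iI(\sigma_{i,\tau};W_\tau\mid W_{1:\tau-1})\le S\ln2.$$

Let $\varphi(Z)=(1-Z)_+^2$. For $Z\ge0$ and $|m|\le1$,
$$\varphi(Z(1+m))\le\varphi(Z)+\varphi'(Z)Zm+4m^2.$$
For $Z\le2$ this holds because $\varphi'$ is 2-Lipschitz. For $Z>2$ the left side is at most 1 and vanishes unless $m<-1/2$. Hence $\mathbb E_0\varphi(Z_{i,t})\le4\nu^2\sum_{\tau\le t}\mathbb E_0m_{i,\tau}^2$.

The total variation distance between the two laws of $W_{1:t}$ is $d_{i,t}=\mathbb E_0(1-Z_{i,t})_+$. By Cauchy–Schwarz,
$$\frac1n\sum_id_{i,t}\le\sqrt{8\ln2\cdot\nu^2St/n}\le\frac18\qquad\text{whenever }\nu^2t\le M.\tag{5}$$

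**Part (a).** Take $\nu=1$, $\mathcal X=[-1,1]$ and $x_{j,t}=y_t\sigma_{j,t}$. The losses are $(1-xy_t)^2$ or $-\ln\frac{1+xy_t}2$. Under $P_i$, expert $i$ has zero loss, $y_t=x_{i,t}$, and the advice is uniform on the cube and independent of $W_{t-1}$.

For each memory state, the prediction is a function $f:\{\pm1\}^n\to[-1,1]$. Bessel's inequality gives $n^{-1}\sum_i\mathbb E[f(x)x_i]\le n^{-1/2}\le1/4$. So, for $t-1\le M$, (5) gives
$$\frac1n\sum_i\mathbb E_i[\hat x_ty_t]\le\frac14+\frac28=\frac12.$$
By Jensen's inequality, the average loss in such a round is at least $1/4$ for either loss. There are at least $M$ such rounds, and losses in other rounds are nonnegative.

**Part (b).** Let $\ell_{j,t}=(1-\sigma_{j,t})/2$. Under $P_i$, the expected regret to expert $i$ in round $t$ is $\frac\nu2(1-\mathbb E_i\hat x_t(i))$. By (5), its average over $i$ is at least $\nu/4$ while $\nu^2(t-1)\le M$.

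If $V\le M$, take $\nu=1$. Expert $i$ has zero loss, and the regret is at least $M/4$. If $V>M$, take $\nu=\sqrt{M/V}$ and set all losses after round $V$ to zero. The regret is at least $\sqrt{MV}/4$. In each case this is at least $(M+\sqrt{MV})/8$. ∎

## Appendix B. Analysis of One Layer

### B.1 Auxiliary lemmas

**Lemma 1.** *After each scan the pool has at most $K$ members, and each round has at most $A$ options. If the input is one-way, the scores and discard time of $c$ are determined by $i_c$ and the indices of younger candidates.*

*Proof.* Retained records lie in $[\theta,bT]$ and more than double from each member to the next older one. So there are at most $K$ of them. At most $s(h+1)$ further candidates are on trial, which gives the bound $A$.

The last claim follows by induction from the youngest candidate to the oldest. The increments of $c$, and steps 3–5 applied to $c$, involve only $c$ and younger candidates. ∎

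A *segment* of $c$ is an interval $[a_c,\tau]$ throughout which $c$ is active. Its *value* is $G_c(\tau)$.

**Lemma 2.** *Each $\alpha_t$ is a probability vector. If an interval $J$ contains $p\ge0$ disjoint segments with values $G_1,\dots,G_p$, then*
$$\Gamma(J)\ge\sum_{j=1}^p\big(G_j-\tfrac\theta2\big)-\tfrac\theta2.$$

*Proof.* Put $\beta=1/(2T)=A\varepsilon$. Suppose $\alpha_t$ is a probability vector, as it is for $t=1$. By (2), the numbers $\tilde\alpha_t(c)$ sum to one. Concavity of $e^{-F_t}$ gives
$$\tilde\alpha_t(c)\ge\alpha_t(c)\,e^{F_t(\alpha_t)-F_t(\mathbf 1_c)}\ge0.$$
By (3), each surviving candidate satisfies
$$\max\{\varepsilon,(1-\beta)\tilde\alpha_t(c)\}\le\alpha_{t+1}(c)\le(1-\beta)\tilde\alpha_t(c)+\varepsilon.$$
New candidates have weight $\varepsilon$. Therefore
$$\alpha_{t+1}(0)\ge1-(1-\beta)(1-\tilde\alpha_t(0))-(A-1)\varepsilon=(1-\beta)\tilde\alpha_t(0)+\varepsilon.$$
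This proves the first claim by induction. It also shows that every option has weight at least $\varepsilon$.

Let option $c$ be available throughout an interval $I$. Chain these inequalities, using $\tilde\alpha_t(c)\le1$ and $-\ln(1-\beta)\le1/T$, to obtain
$$\sum_{t\in I}\big(F_t(\alpha_t)-F_t(\mathbf 1_c)\big)\le\frac\theta4+\frac{|I|}T.$$
Apply this to the $p$ segments, and with option $0$ to the at most $p+1$ gaps in $J$. The total cost is at most $(2p+1)\theta/4+1\le(p+1)\theta/2$. Scores are rounded down, so the claim follows. ∎

### B.2 Proof of Theorem 2

Let $R=\min_{i\in\mathcal G}\sum_{t\in J}\bar u_{i,t}$ and $N=\lfloor R/(2\Delta)\rfloor$. We show that, on $\mathcal E$,
$$\Gamma(J)\ge\frac\theta{12K}\Big(N-\frac{nH}{s|\mathcal G|}\Big)-\frac\theta2.\tag{6}$$
This implies the theorem, because $\theta/(12K)=2\gamma\Delta$, $N\ge R/(2\Delta)-1$ and $6K+1\le7K$. If $N\le0$, then (6) holds with $H=0$ by Lemma 2. Assume $N\ge1$.

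**Step 1: good trial intervals.** Fix $i\in\mathcal G$. For $\min J-1\le t\le\max J$, let $U(t)=\sum_{\tau\in J,\,\tau\le t}\bar u_{i,\tau}$. For $0\le m\le2N-1$, let $t_m$ be the last time at which $U\le m\Delta$. Then $t_m<\max J$. Since increments are at most $b$,
$$U(t)>m\Delta-b\qquad\text{for all }t\ge t_m.$$
In particular, the $t_m$ are strictly increasing.

For $1\le m\le N$, let $t'_m\le t_m$ be the first time after $t_{m-1}$ at which $U>m\Delta-b$. On $(t_{m-1},t'_m]$, the sum $U$ increases by more than $\Delta-b=4K\theta$. Split this interval into at most $2K$ dyadic pieces. On one of them, which we call $I_{i,m}$, the increase is at least $2\theta$. Just before $I_{i,m}$ starts, $U$ is at most $m\Delta-b$. The intervals $I_{i,m}$ do not depend on the layer's draws.

Let $c$ be a candidate on $I_{i,m}$. On $\mathcal E$, while $c$ is active in the $(c,i)$-run,
$$G_c(t)\ge(m'-m)\Delta-\theta\qquad(m-1\le m'\le2N-1,\ \ t_{m'}\le t\le\max J).\tag{7}$$
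Taking $m'=m-1$ shows that step 3 never discards $c$ within $J$. By (4), $G_c(e_c)\ge\theta$, so $c$ joins the pool. Within $J$, only the scan can discard it. If it is still active in round $\max J$, its score then is at least $R-N\Delta-\theta\ge N\theta$.

**Step 2: the variable $H$.** Call a pair $(c,i)$ *safe* if $i\in\mathcal G$, $I_c$ is one of $I_{i,1},\dots,I_{i,N}$, and $c$ is active in round $\max J$ of the $(c,i)$-run. Let
$$p_c=\frac1n\,\big|\{i:(c,i)\text{ is safe}\}\big|.$$
By Lemma 1, the set of safe indices for $c$ is determined by the younger candidates' draws.

Let $\mathcal S$ be the event that $(c,i_c)$ is safe for some $c$. Put $H=0$ on $\mathcal S$, and $H=\sum_cp_c$ otherwise. Reveal the indices from youngest to oldest. Since $e^p(1-p)\le1$,
$$\mathbb E\prod_c\Big(e^{p_c}\,\mathbb I\{(c,i_c)\text{ is not safe}\}\Big)\le1.$$
The product equals $e^H$ outside $\mathcal S$, and $e^H=1$ on $\mathcal S$. Hence $\mathbb Ee^H\le2$.

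On $\mathcal E\cap\mathcal S$, the actual run has a segment in $J$ of value at least $N\theta$. Lemma 2 gives $\Gamma(J)\ge N\theta/2-\theta/2$, which implies (6).

**Step 3: charging evictions.** Now work on $\mathcal E\setminus\mathcal S$. Call $m\in[N]$ *open* for $i$ if all $s$ candidates on $I_{i,m}$ form safe pairs with $i$. There are $nH$ safe pairs in total. So some $i\in\mathcal G$ has at most $nH/(s|\mathcal G|)$ open indices. Fix this $i$ and its times $t_m$.

Start at $m=1$ and proceed as follows until $m>N$. If $m$ is open, move to $m+1$.

Otherwise, choose $c$ on $I_{i,m}$ with $(c,i)$ not safe. In the $(c,i)$-run, the scan discards $c$ in some round $\tau<\max J$ because of a younger candidate $c'$. By Lemma 1, $c'$ has the same history in the actual run. Let $m'\le2N-1$ be the largest index with $t_{m'}\le\tau$. Then $m'\ge m-1$. By (7) and $\Delta\ge3\theta$,
$$\rho_{c'}(\tau)\ge\max\Big\{\theta,\frac{(m'-m)\Delta-\theta}2\Big\}\ge\theta\max\{1,m'-m\}\ge\frac\theta3(m'+2-m).$$
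Select a segment of $c'$ attaining this record, and jump to $m'+2$.

The jumps have total length at least $N-nH/(s|\mathcal G|)$. Each selected value $G$ is at least $\theta$, so $G-\theta/2\ge G/2$. Therefore
$$\sum_{\text{selected}}\big(G-\tfrac\theta2\big)\ge\frac\theta6\Big(N-\frac{nH}{s|\mathcal G|}\Big).\tag{8}$$

**Step 4: extracting disjoint segments.** Each selected $c'$ satisfies $t_{m-1}<e_c\le e_{c'}\le\tau<\max J$. The dyadic interval $I_{c'}$ thus meets $J$ without containing it, so $I_{c'}\subseteq J$. Hence the selected segment lies in $J$.

If the procedure continues after a jump, then $\tau<t_{m'+1}$, and the trial of every candidate selected later ends after $t_{m'+1}$. So the selected candidates have distinct trial intervals. In any round, at most $K$ of them are on trial and at most $K$ others are in the pool.

Intervals with overlap at most $2K$ can be split into $2K$ families of disjoint intervals. One family carries at least a $1/(2K)$ share of the sum in (8). Applying Lemma 2 to it proves (6). ∎

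## Appendix C. Proofs for Full Information

### C.1 Proof of Theorem 3

Let
$$R_k=\eta\Big(\sum_{t\in J}\ell_t(w_t^{(k)})-\max_{i\in\mathcal G}\sum_{t\in J}\ell_t(x_{i,t})\Big).$$
Then $R_0\le bT$, and the gain of layer $k$ is $R_{k-1}-R_k$.

Condition on the draws of all layers below $k$. This fixes $w^{(k-1)}$, so the input of layer $k$ is one-way. Take $\bar u_{i,t}=\eta(\ell_t(w_t^{(k-1)})-\ell_t(x_{i,t}))$. The total rounding error in a score is at most $1\le\theta$, so $\mathcal E$ always holds. Theorem 2 gives
$$R_k\le(1-\gamma)R_{k-1}+\gamma\Big(14K\Delta+\frac{2\Delta n}{s|\mathcal G|}H_k\Big),$$
where $e^{H_k}$ has conditional mean at most 2. Iterating,
$$R_L\le1+14K\Delta+\frac{2\Delta n}{s|\mathcal G|}\bar H,\qquad \bar H=\gamma\sum_{k=1}^L(1-\gamma)^{L-k}H_k.$$
For $a\in[0,1]$, Jensen's inequality bounds the conditional mean of $e^{aH_k}$ by $2^a$. Hence $\mathbb Ee^{\bar H/\gamma}\le2^{1/\gamma}$. It follows that $\mathbb E\bar H\le\ln2$, and that $\bar H\le\ln2+\gamma\ln(1/\delta)$ with probability at least $1-\delta$.

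Each layer stores fewer than $A$ candidates. Each candidate needs a label, an index, a score, a record and a weight. Scores and records are multiples of $1/T$ of magnitude at most $(b+1)T$, and weights are multiples of $\varepsilon$. This takes $O(\log(nbT))$ bits per candidate. ∎

### C.2 Proof of Corollary 1

Let $\bar x_t$ be the average advice, $\beta=1/(2T)$ and $\phi_t=e^{-\eta\ell_t}$. Run the learner on $\ell'_t(x)=\ell_t((1-\beta)x+\beta\bar x_t)$, and predict $(1-\beta)\hat x_t+\beta\bar x_t$.

For any $x$ in the convex hull of the advice, we can write $\bar x_t=\frac1nx+(1-\frac1n)x'$ with $x'$ in the hull. Concavity and nonnegativity give $\phi_t(\bar x_t)\ge\phi_t(x)/n$. On the hull, $e^{-\eta\ell'_t}$ therefore lies between $\beta\phi_t(\bar x_t)$ and $n\phi_t(\bar x_t)$. So $\ell'_t$ satisfies Assumption 2 with $b=\ln(2nT)$.

Also $\ell'_t(x_{i,t})\le\ell_t(x_{i,t})+1/(\eta T)$, so the modification adds at most $1/\eta$ to the regret. Finally, $K,\theta=O(\Lambda)$, $\Delta,\gamma^{-1}=O(\Lambda^2)$ and $L=O(\Lambda^3)$. Apply Theorem 3 with $\mathcal G$ consisting of the best expert. ∎

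### C.3 Proof of Corollary 2

For $\kappa\in(0,1/2]$, apply Theorem 3 to the losses $-\ln(1-\kappa\ell_t(x))$ with $\eta=b=1$. Let $R$ be the resulting expected regret bound. Since $z\le-\ln(1-z)\le z+z^2$ on $[0,1/2]$, the expected linear regret is at most $\kappa V+R/\kappa$. Choose $\kappa=\min\{1/2,\sqrt{R/V}\}$. ∎

## Appendix D. Proof for Bandit Feedback

Put $B=17K\Delta n$. We prove that the expected regret is at most $7B/\kappa_*$. If $\kappa_0>\kappa_*$, this follows from $T<2n/\kappa_*$. So assume $\kappa_0\le\kappa_*$, which implies $\kappa_*\le1$.

Let $Q_k$ be the total probability of the outcomes of layer $k$. Then
$$Q_k\le4K\bar q_k\le2K^2\bar q_k,\qquad \sum_{k=1}^L\kappa_k\le\frac{2\kappa_*}\gamma,\qquad 20K^2\sum_{k=1}^L\bar q_k\le1.\tag{9}$$
Thus the probabilities in Algorithm 2 are valid. Every nonzero rate in layer $k$ is at least $2\kappa_k$, because $\kappa_k\ge2n/T$. Hence $|z_{c,t}|\le1/2$, and $F_t$ meets the requirements of Section 4.1 with $b=1$.

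Let $\xi_t$ consist of the outcome of round $t$ and the uniform random number used to sample an arm. Write $\mathbb E_t$ for expectation given $\xi_1,\dots,\xi_{t-1}$ and all candidate indices. For an active candidate of layer $k$, let $q_{c,t}$ be the rate of its slot and $g_{c,t}=\ell_t(w_t^{(k-1)})-\ell_t(v_{c,t})$. Then
$$\mathbb E_tz_{c,t}=\kappa_kg_{c,t},\qquad \mathbb E_tz_{c,t}^2\le2\kappa_k^2/q_{c,t}.\tag{10}$$
The second inequality concerns nonblank candidates. For blank ones, $z_{c,t}=g_{c,t}=0$.

Fix a best arm $i$. Let $r_k=\mathbb E\sum_t(\ell_t(w_t^{(k)})-\ell_{i,t})$, and let $\Gamma_k$ be the gain of layer $k$ on $[T]$. From $\ln(1+z)\le z$, (10) and Lemma 2,
$$-\theta/2\le\mathbb E\Gamma_k\le\kappa_k(r_{k-1}-r_k).\tag{11}$$

### D.1 Auxiliary lemmas

**Lemma 3 (Regret of the mixtures).** *For $0\le k\le L$, we have $r_k\le2B/\kappa_k$.*

*Proof.* Consider layer $k\ge1$. Fix all the $\xi_t$ and the draws of lower layers. This fixes $w^{(k-1)}$. The value $z_{c,t}$ then depends only on $t$, $i_c$ and the slot of $c$, so the input is one-way. We apply Theorem 2 with $J=[T]$, $\mathcal G=\{i\}$ and
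$$\bar u_{i,t}=\kappa_k\big(\ell_t(w_t^{(k-1)})-\ell_{i,t}\big)-4n/T\le1.$$

We bound the unconditional probability that $\mathcal E$ fails. A blank candidate has score zero and is active for fewer than $2/\kappa_k$ rounds, so it satisfies (4).

For a nonblank $c$, work in the $(c,i)$-run, where (10) still holds and $w^{(k-1)}$ is unchanged. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, the process
$$X_t=\exp\sum_{\tau=a_c}^t\Big(\kappa_kg_{c,\tau}-\frac{4\kappa_k^2}{q_{c,\tau}}-\ln(1+z_{c,\tau})\Big),$$
stopped when $c$ is discarded, is a nonnegative supermartingale starting at 1.

The term $4\kappa_k^2/q_{c,\tau}$ is at most $4/|I_c|+4n/T$ during the trial, and equals $4n/T$ afterwards. Allowing for rounding,
$$G_c(t)\ge\sum_{\tau=a_c}^t\bar u_{i,\tau}-5-\ln X_t.$$
Ville's inequality and a union bound over fewer than $2T$ candidates give $P(\mathcal E^c)\le2Te^{5-\theta}\le1/T$.

Outside $\mathcal E$ we still have $\Gamma_k\ge-\theta/2\ge-14\gamma K\Delta$ and $\sum_t\bar u_{i,t}\le T$. So in all cases
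$$\Gamma_k\ge\gamma\Big(\sum_t\bar u_{i,t}-T\,\mathbb I\{\mathcal E^c\}-14K\Delta-2\Delta nH\Big).$$
Since $\mathbb EH\le1$,
$$\mathbb E\Gamma_k\ge\gamma\big(\kappa_kr_{k-1}-4n-1-14K\Delta-2\Delta n\big)\ge\gamma(\kappa_kr_{k-1}-B).$$
With (11), this gives $r_k\le(1-\gamma)r_{k-1}+\gamma B/\kappa_k$. The lemma follows by induction from $r_0\le T\le2B/\kappa_0$, because $2\frac{1-\gamma}{1-\gamma/2}+\gamma\le2$. ∎

**Lemma 4 (Cost of playing candidates).** *Let $D_k=-\mathbb E\sum_c\sum_tq_{c,t}g_{c,t}$, summed over the candidates of layer $k$ and their active rounds. Then*
$$D_k\le3K\Delta\kappa_kT+18K^2\bar q_k\big(4B/\kappa_k-r_L\big).$$

*Proof.* Rates and active sets are determined before $\xi_t$ is drawn. By (10) and $u_{c,t}\le z_{c,t}$,
$$D_k\le-\frac1{\kappa_k}\mathbb E\sum_c\sum_tq_{c,t}u_{c,t}.$$
Increments are at least $-2$, so step 3 ensures that no score falls below $-2\Delta-2$.

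During its trial, a candidate has a constant rate of at most $\kappa_k^2|I_c|$. Since $\sum_c|I_c|=KT$, trial rounds contribute at most $\kappa_kKT(2\Delta+2)\le3K\Delta\kappa_kT$.

A candidate that joins the pool has $G_c(e_c)\ge\theta$. Its later rounds contribute at most
$$\frac{\bar q_k}{\kappa_k}\big(G_c(e_c)+2\Delta+2\big)\le\frac{9K\bar q_k}{\kappa_k}G_c(e_c).$$
Trial intervals of a given length are disjoint. Applying Lemma 2 once for each of the $K$ lengths gives
$$\sum_{c\text{ joins the pool}}G_c(e_c)\le2K(\Gamma_k+\theta/2).$$
By (11), pool rounds therefore contribute at most $18K^2\bar q_kd_k$ in expectation, where
$$d_k=r_{k-1}-r_k+\frac\theta{2\kappa_k}\ge0.$$
Since every $d_j$ is nonnegative,
$$d_k\le\sum_{j=k}^Ld_j\le r_{k-1}-r_L+\frac\theta{\gamma\kappa_k}\le\frac{4B}{\kappa_k}-r_L.$$
The last step uses $r_{k-1}\le2B/\kappa_{k-1}\le3B/\kappa_k$ and $\theta/\gamma=24K\Delta\le B$. ∎

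### D.2 Proof of Theorem 4

By the definition of Algorithm 2, the expected regret equals
$$\Big(1-\sum_kQ_k\Big)r_L+\sum_k\big(Q_kr_{k-1}+D_k\big).$$
Apply Lemmas 3 and 4, using $\bar q_k/\kappa_k=\kappa_kT/n$ and $3K\Delta\le B/n$. The expected regret is at most
$$\Big(1-\sum_kQ_k-18K^2\sum_k\bar q_k\Big)r_L+\frac{80K^2BT}{n}\sum_k\kappa_k.$$
By (9), the coefficient of $r_L$ lies in $[0,1]$. So the first term is at most $2B/\kappa_L\le3B/\kappa_*$. By (9) and the definition of $\kappa_*$, the second term is at most $4B/\kappa_*$.

We have $K,\theta=O(\log T)$ and $\Delta,\gamma^{-1}=O(\log^2T)$. Hence
$$\frac{7B}{\kappa_*}=O\big(K^2\Delta\,\gamma^{-1/2}\sqrt{nT}\big)=O\big(\sqrt{nT}\log^5T\big).$$

There are $L\le2\gamma^{-1}\ln T=O(\log^3T)$ layers. Each stores $O(\log T)$ candidates, and each candidate takes $O(\log(nT))$ bits, as in Appendix C.1. ∎
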